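# The Range of the Dominant Error in Maximum-Likelihood Learning of Markov Trees: A One-Bit Threshold and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error exponent $K_P$ of the Chow–Liu algorithm is the smallest of the rates at which a non-edge overtakes a true edge on the path between its endpoints. We ask how long this path can be, and what the short paths reveal about $K_P$. In the cases solved so far, the path has two edges. We show that for discrete trees it is arbitrary, and that it can be arbitrarily long even in Ising models with arbitrarily weak coupling. Nevertheless, if all rates on paths of at most three edges exceed one bit by a fixed margin, then $K_P$ is bounded below independently of the tree and the alphabet. These rates also determine $K_P$ up to an additive logarithmic term. Neither "one bit" nor "three edges" can be lowered. On an alphabet of size $k$, the short paths suggest an exponent of order at most $\sqrt{kK_P}$, and this is tight. The same square-root law gives the largest possible gap between $K_P$ and the best exponent of a consistent estimator.

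**Index Terms.** Chow–Liu algorithm, crossover rate, dominant error tree, error exponent, large deviations, Markov trees.

## I. Introduction

The maximum-likelihood (ML) estimate of a Markov tree is a maximum-weight spanning tree for the empirical mutual informations [2]. Tan, Anandkumar, Tong and Willsky [1] found the exponent $K_P$ with which its error probability decays. An error requires a *crossover*, in which a non-edge $e'$ appears at least as informative as a true edge $e$ on the path joining the endpoints of $e'$. Each crossover has a rate $J_{e,e'}$, and $K_P$ is the smallest of these rates.

This formula does not say where the minimum is attained. Call the number of edges on the path the *range* of the crossover. Mutual information decreases along paths, so the closest competitors of a true edge have range two. It is natural to expect that they also cause the most likely error. The exponent could then be read off from the three-node subtrees.

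We consider two questions. Can the most likely error have long range? If it can, does the reliability of every small subtree still imply the reliability of the whole tree?

### A. Main Contributions

Let $K_P^{(\ell)}\ge K_P$ be the smallest rate among crossovers of range at most $\ell$. We obtain three sets of results.

First, the location of the dominant error is unrestricted. On every tree, any prescribed crossover can have a rate smaller than all the others by an arbitrary factor, and seven letters suffice (Theorem 1). Long-range errors also dominate in some ferromagnetic Ising models of every coupling strength (Theorem 2).

Second, we prove that range three controls the exponent for all trees and all alphabets (Theorem 5):
$$
K_P\ \ge\ \frac1{16}\Big[\big(1-2e^{-K_P^{(3)}}\big)^+\Big]^2,
\qquad
K_P^{(3)}\ \le\ K_P+2\log(K_P+2)+5 .
$$
The first bound is positive exactly when $K_P^{(3)}>\log 2$. Below this threshold no such bound holds, however large a range is inspected. With range two, no such bound holds at any threshold (Theorem 6).

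Third, we determine the worst case for a given alphabet, up to absolute constants (Corollary 9). Among models with $k\ge7$ letters and $K_P\le\kappa\le1$, the supremum of $K_P^{(\ell)}$ has order
$$
\log\big(1+\sqrt{k\kappa}\big)\quad\text{for }\ell=2,
\qquad
\min\big\{1,\sqrt{k\kappa}\big\}\quad\text{for every }\ell\ge3 .
$$
The first expression is also the order of the largest exponent that a consistent estimator can have at such a model. This gives a sharp worst-case answer to the question in [1] of how $K_P$ compares with the best possible exponent.

### B. Related Work

The formula in [1] uses crossovers of all ranges. For Gaussian trees, Tan, Anandkumar and Willsky [3] showed that a Euclidean approximation of the rate is minimized at range two. They explained this by correlation decay and noted that their simplifications are special to the Gaussian case. Tandon, Tan and Zhu [4] showed that three-node errors dominate for homogeneous Ising trees without external field, and derived exact asymptotics. We know of no earlier model whose dominant error has range above two, and of no earlier lower bound on $K_P$ in terms of the short-range rates of a general discrete model.

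Finite-sample guarantees for the Chow–Liu algorithm are given in [5]–[7]. They are not tight in the exponent and do not locate the dominant error. As in Bhattacharyya *et al.* [6], we rewrite a difference of mutual informations in terms of conditional mutual informations.

The benchmark for consistent estimators is Bahadur's [8]. For trees it turns out to be a conditional form of the tumula information of Schmitt, Girardi and Burri [9], who bound that quantity by $\log k$. Theorem 8 refines this bound near independence. Our penalized objective has the form of the random-coding exponent in [10]. The proof of Theorem 8 uses a weighted form of the Caro–Wei random-ordering argument for independent sets [11].

### C. Paper Outline

Section II defines the problem. Section III gives the models with long-range dominant errors. Section IV proves the one-bit threshold, and Section V the square-root law. Section VI lists open problems. Proofs that are only sketched in the text are given in full in the appendices.

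## II. System Model and Problem Statement

### A. Tree Models and Crossover Rates

Let $T$ be a tree on $d\ge3$ nodes and let $\mathcal X$ be an alphabet of size $k$. A *tree model* on $T$ is a strictly positive distribution $P$ on $\mathcal X^d$ that is Markov on $T$ and has no edge marginal that is a product. We then write $T=T_P$, with edge set $\mathcal E_P$. From $n$ i.i.d. samples with type $\widehat P$, the Chow–Liu algorithm returns a spanning tree $\mathcal E_{\rm ML}$ maximizing $\sum_e I(\widehat P_e)$. Here $I(Q_e)$ is the mutual information of the node pair $e$ under $Q$.

We also write $I_Q(a;b|c)$ and $H_Q(a|b)$ for information quantities of the variables $x_a,x_b,x_c$. Logarithms are natural, $t^+=\max\{t,0\}$, and $C$ denotes an absolute constant that may change between occurrences.

**Definition 1 (Crossover and Range).** A *crossover* is a pair $(e,e')$, where $e'$ is a non-edge of $T$ and $e$ is an edge on the path $\mathrm{Path}(e')$ joining the endpoints of $e'$. Its *range* is the number of edges on this path. Its *rate* is
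$$
J_{e,e'}:=\min\big\{D(Q\|P):\ I(Q_{e'})\ge I(Q_e)\big\}. \tag{1}
$$

By the chain rule, $P$ may be replaced in (1) by its marginal on any set of nodes containing $e\cup e'$. We use the following result.

**Fact 1 ([1, Theorems 2, 5 and 6]).** For every tree model,
$$
K_P:=\lim_{n\to\infty}-\frac1n\log\mathbb P(\mathcal E_{\rm ML}\ne\mathcal E_P)=\min_{(e,e')}J_{e,e'}>0. \tag{2}
$$

A crossover attaining the minimum is *dominant*. If $(e,e')$ is the only dominant crossover then, given an error, the output is $\mathcal E_P\cup\{e'\}\setminus\{e\}$ with probability tending to one. Indeed, each wrong edge $f'$ of the output has at least the weight of some omitted edge on $\mathrm{Path}(f')$, and by Sanov's theorem all crossovers other than $(e,e')$ have negligible probability in comparison.

### B. Problem Statement

**Definition 2 (Local Exponent).** For $\ell\ge2$, $K_P^{(\ell)}$ is the minimum of $J_{e,e'}$ over crossovers of range at most $\ell$.

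Thus $K_P\le\dots\le K_P^{(3)}\le K_P^{(2)}$, and we seek inequalities in the opposite direction. Two standard bounds are used throughout:
$$
\|\sqrt Q-\sqrt P\|_2^2\le D(Q\|P),\qquad -\log P(\operatorname{supp}Q)\le D(Q\|P). \tag{3}
$$
The second is an equality when $Q$ is $P$ conditioned on an event.

## III. Dominant Errors of Arbitrary Range

We first show that no term can be omitted from the minimum in (2).

**Theorem 1 (Every Crossover Can Be Dominant).** *Let $(e,e')$ be a crossover of a tree $T$, and let $k\ge7$ and $\kappa>0$. There is a tree model on $T$ with $k$ letters such that $J_{e,e'}\le\kappa$, while every other crossover has rate at least $C^{-1}\min\{1,\sqrt{k\kappa}\}$.*

*Proof (Sketch).* Let the endpoints of $e$ carry two mutually exclusive events of probability $\epsilon$. Their mutual information has order $\epsilon^2$. A sample can erase it only by omitting one event altogether, at a cost of order $\epsilon$. Two independent bits at the endpoints of $e'$ can instead match it by chance, at a cost of order $\epsilon^2$. A label shared by all nodes prevents any other competing pair from doing the same. The construction is in Appendix A. ∎

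The mechanism is overfitting. A competitor of $e$ needs randomness of its own with which to produce a spurious dependence, and a distant node may have more of it than a nearby one. The models in Theorem 1 have probabilities close to zero, but long-range errors do not require strong interactions.

**Theorem 2 (Weakly Coupled Ising Trees).** *Let $a$ be a leaf of $T$ with neighbor $b$, and let $v$ be any node at distance at least three from $a$. For every $\beta>0$ there are external fields $(h_i)$ such that $((a,b),(a,v))$ is the only dominant crossover of*
$$
P(\mathbf x)\propto\exp\Big(\beta\sum_{(i,j)\in T}x_ix_j+\sum_ih_ix_i\Big),\qquad \mathbf x\in\{0,1\}^d .
$$

*Proof (Sketch).* Make the event $x_a=1$ rare, make $x_b$ and $x_v$ unbiased, and make every other variable equal to $1$ with high probability. Such a variable can show appreciable dependence on $x_a$ only with a negative sign, against the true correlation. The variable $x_v$ can do so with a positive sign, which is cheaper. The calculation is in Appendix B. ∎

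On a chain, the most likely wrong edge may therefore join the two ends, however fast the correlations decay. The rates are continuous in $P$ (Lemma 10), so this happens on an open set of Ising models.

## IV. A One-Bit Threshold for Range Three

The examples above work by denying randomness to the nodes near $e$. However, a node that is nearly a function of one neighbor is easily bypassed by its other neighbors, and this is a range-two error. We now turn this tension into an inequality.

### A. Reduction to Three Nodes

For a path $a-b-c$ in $T_P$ and a distribution $Q$ of $(x_a,x_b,x_c)$, define the gap
$$
g(Q):=I_Q(a;b)-I_Q(a;c)=H_Q(a|c)-H_Q(a|b).
$$
The range-two rate is $J_{ab,ac}=\min\{D(Q\|P_{abc}):g(Q)\le0\}$. The next lemma says that distant nodes must pay at least one unit of divergence for each unit of gap that they close.

**Lemma 3 (Reduction to Three Nodes).** *Let $(e,e')$ be a crossover, and let $a-b-c$ be consecutive nodes on $\mathrm{Path}(e')$ with $e=(a,b)$. There is a distribution $Q_0$ on $\mathcal X^3$ with*
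$$
D(Q_0\|P_{abc})+g(Q_0)^+\le J_{e,e'}. \tag{4}
$$

*Proof.* Write $e'=(u,v)$, with the path ordered as $u,\dots,a,b,c,\dots,v$. We allow $u=a$ and $v=c$. Let $Q$ attain (1), and put $\Delta=I_Q(u;c|a)+I_Q(u,a;v|c)$. Then
$$
I_Q(a;b)\le I_Q(u;v)\le I_Q(u,a;c,v)=I_Q(a;c)+\Delta ,
$$
so $g(Q_{abc})^+\le\Delta$. The marginal of $P$ on these nodes is $P_{abc}P_{u|a}P_{v|c}$. The chain rule therefore gives
$$
D(Q\|P)\ge D(Q_{abc}\|P_{abc})+I_Q(u;b,c|a)+I_Q(v;u,a,b|c)\ge D(Q_{abc}\|P_{abc})+\Delta .
$$
Take $Q_0=Q_{abc}$. ∎

### B. The Penalized Problem

We now raise the price of the gap from $1$ to $\lambda>1$. If the minimizer still has a positive gap, its optimality conditions force a nearly deterministic relation among the three variables. In this subsection $P$ stands for $P_{abc}$, and $(x,y,z)$ denotes a value of $(x_a,x_b,x_c)$.

**Lemma 4 (Structure of the Penalized Minimizer).** *Let $\lambda>1$. Let $Q$ minimize $D(Q\|P)+\lambda g(Q)^+$, with minimum value $\Phi$, and suppose that $g(Q)>0$. On the support of $Q$ define*
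$$
\tau(x,y,z)=\log\frac{Q_{a|b}(x|y)}{Q_{a|c}(x|z)},\qquad \gamma(x,y,z)=Q_{c|ab}(z|x,y),
$$
*and put $\gamma=0$ elsewhere. Then:*

*(a) $P=Q\,e^{\lambda\tau-\Phi}$ on the support of $Q$.*

*(b) If $Q'\ll Q$ and $g(Q')\le0$, then $J_{ab,ac}\le\Phi+(1+\lambda)D(Q'\|Q)$.*

*(c) There is a map $h:\mathcal X\to\mathcal X$ such that $\mathbb E_Q[\gamma\mid x_a=x,x_c=z]\ge1-1/\lambda$ whenever $Q_{ac}(x,z)>0$ and $x\ne h(z)$.*

*Proof.* For $Q'\ll Q$, let $D_b=D(Q'_{a|b}\|Q_{a|b}|Q'_b)$ and $D_c=D(Q'_{a|c}\|Q_{a|c}|Q'_c)$. Both conditional divergences lie in $[0,D(Q'\|Q)]$. Expanding the conditional entropies gives
$$
g(Q')=\mathbb E_{Q'}[\tau]+D_b-D_c . \tag{5}
$$
Hence the function $F:=D(\cdot\|P)+\lambda g$ satisfies
$$
F(Q')=\mathbb E_{Q'}\big[\log(Q/P)+\lambda\tau\big]+D(Q'\|Q)+\lambda D_b-\lambda D_c . \tag{6}
$$
Since $g(Q)>0$, the distribution $Q$ is a local minimizer of $F$.

(a) Take $Q'=(1+t\xi)Q$, where $\mathbb E_Q\xi=0$ and $t$ is small and of either sign. The three divergences in (6) are $O(t^2)$, so the term linear in $t$ vanishes for every $\xi$. Thus $\log(Q/P)+\lambda\tau$ is constant on the support of $Q$. Its mean is $F(Q)=\Phi$.

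(b) Some $Q''$ on the segment from $Q$ to $Q'$ has $g(Q'')=0$. By (6), part (a) and convexity of divergence,
$$
J_{ab,ac}\le D(Q''\|P)=F(Q'')\le\Phi+(1+\lambda)D(Q''\|Q)\le\Phi+(1+\lambda)D(Q'\|Q).
$$

(c) Let $\xi$ depend only on $(x_a,x_c)$ and satisfy $\mathbb E_Q[\xi|x_c]=0$. Then $Q'=(1+t\xi)Q$ has the same laws $Q_c$ and $Q_{b|ac}$ as $Q$. Therefore
$$
D_c=D(Q'\|Q)=\tfrac{t^2}2\mathbb E_Q[\xi^2]+O(t^3),
$$
$$
D_b\le D(Q'_{ab}\|Q_{ab})=\tfrac{t^2}2\mathbb E_Q\big[\mathbb E_Q[\xi|x_a,x_b]^2\big]+O(t^3).
$$
Local minimality in (6) now requires
$$
\mathbb E_Q\big[\mathbb E_Q[\xi|x_a,x_b]^2\big]\ge(1-1/\lambda)\,\mathbb E_Q[\xi^2]. \tag{7}
$$
Suppose in addition that $\xi$ vanishes unless $x_c=z$. Then $\mathbb E_Q[\xi|x_a=x,x_b=y]=\xi(x,z)\gamma(x,y,z)$, and (7) becomes
$$
\sum_xQ_{ac}(x,z)\,\xi(x,z)^2\Big(\mathbb E_Q[\gamma\mid x_a=x,x_c=z]-1+1/\lambda\Big)\ge0 .
$$
If the bracket were negative for two values of $x$ with $Q_{ac}(x,z)>0$, a nonzero centered $\xi$ supported on these two values would violate the inequality. So there is at most one such value. Call it $h(z)$, choosing $h(z)$ arbitrarily if there is none. ∎

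For large $\lambda$, part (c) says that almost all the mass lies where $x_a$ is determined by $x_c$, or where $x_c$ is nearly determined by $(x_a,x_b)$. One of these two alternatives carries about half the mass or more. This is the origin of the constant $\log2$.

### C. The Threshold and Its Sharpness

**Theorem 5 (Range Three Controls the Exponent).** *Every tree model satisfies*
$$
1-2e^{-K_P^{(3)}}\le4\sqrt{K_P}, \tag{8}
$$
$$
K_P^{(3)}\le K_P+2\log(K_P+2)+5 . \tag{9}
$$

*Proof.* Put $K=K_P$ and $L=K_P^{(2)}$. If a dominant crossover has range at most three, then $K_P^{(3)}=K$. Both bounds then hold, because $1-2e^{-K}\le\min\{1,K\}\le\sqrt K$.

Otherwise the path of a dominant crossover extends at least two edges beyond $e$ on one side. It thus contains consecutive nodes $a-b-c-c'$ with $e=(a,b)$. We prove (8) and (9) with the larger quantity $L$ in place of $K_P^{(3)}$.

*Step 1: Two range-two errors.* For all maps $h,h':\mathcal X\to\mathcal X$,
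$$
P(x_a=h(x_c))\le e^{-L},\qquad P(x_c=h'(x_b))\le e^{-L}. \tag{10}
$$
Indeed, conditioning $P$ on the first event gives $I(a;c)\ge I(a;b)$, and conditioning on the second gives $I(b;c')\ge I(c;c')$. Both are crossovers of range two.

Fix $\lambda>1$, and let $Q$ and $\Phi$ be the minimizer and the minimum of the penalized problem. Lemma 3 gives
$$
D(Q\|P_{abc})\le\Phi\le\lambda K .
$$
If $g(Q)\le0$, then $L\le\lambda K$. If $g(Q)>0$, then Lemma 4 applies. In that case $\sum_z\gamma(x,y,z)\le1$, so the Markov property and (10) give
$$
\mathbb E_P[\gamma]\le\sum_yP_b(y)\max_zP_{c|b}(z|y)\le e^{-L}. \tag{11}
$$

*Step 2: Proof of (8).* We may assume $K<1$. Take $\lambda=K^{-1/2}$. If $g(Q)\le0$, then $1-2e^{-L}\le L\le\sqrt K$.

Otherwise let $\psi=\max\{\mathbb 1[x_a=h(x_c)],\gamma\}\in[0,1]$. Lemma 4(c) gives $\mathbb E_Q[1-\psi]\le1/\lambda$, while (10) and (11) give $\mathbb E_P[1-\psi]\ge1-2e^{-L}$. By the triangle inequality in $\ell_2$ and (3),
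$$
\sqrt{\mathbb E_P[1-\psi]}\le\sqrt{\mathbb E_Q[1-\psi]}+\|\sqrt Q-\sqrt{P_{abc}}\|_2\le\lambda^{-1/2}+\sqrt{\lambda K}=2K^{1/4}.
$$
Squaring proves (8).

*Step 3: Proof of (9).* Put $\theta=(\lambda-1)/(4\lambda)$. We claim that
$$
L\le\lambda K+(1+\lambda)\log(1/\theta). \tag{12}
$$
This is clear if $g(Q)\le0$. Otherwise there are three cases.

1. Suppose $Q(x_a=h(x_c))\ge1/2$. Conditioning $Q$ on this event gives $Q'$ with $g(Q')\le0$ and $D(Q'\|Q)\le\log2\le\log(1/\theta)$. Apply Lemma 4(b).
2. Suppose $Q(\tau\le\log\theta)\ge\theta$. Conditioning $Q$ on this event gives $Q'$ with $D(Q'\|Q)\le\log(1/\theta)$. By (5), $g(Q')\le\log\theta+D(Q'\|Q)\le0$. Apply Lemma 4(b).
3. Suppose neither holds. Lemma 4(c) gives $\mathbb E_Q[\gamma]\ge\frac12(1-1/\lambda)=2\theta$, and hence $\mathbb E_Q[\gamma\,\mathbb 1[\tau>\log\theta]]\ge\theta$. By (11) and Lemma 4(a),
$$
e^{-L}\ge\mathbb E_P[\gamma]=e^{-\Phi}\,\mathbb E_Q[\gamma e^{\lambda\tau}]\ge e^{-\Phi}\theta^{1+\lambda}.
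$$

This proves (12). Now take $\lambda=(K+2)/(K+1)$, so that $1/\theta=4(K+2)$. Then
$$
L\le K+2\log(K+2)+\log16+\frac{K+\log(4K+8)}{K+1}.
$$
Since $\log(4K+8)\le\log8+K/2$, the last fraction is at most $\log8$. Finally, $\log128<5$. ∎

By (9), the ratio $K_P/K_P^{(3)}$ tends to one as $K_P^{(3)}\to\infty$, uniformly over trees and alphabets. Large exponents do occur, as the edge-label model in Appendix C shows.

**Remark 1.** The proof needs only some neighbor $c'\ne b$ of $c$, whether or not it lies on the path. Hence (8) and (9) hold with $K_P^{(2)}$ unless $T_P$ has two leaves at distance exactly three.

**Theorem 6 (Sharpness of One Bit and of Range Three).**

*(a) Let $(e,e')$ be a crossover of $T$ in which $e$ is incident to a leaf, and let $\delta>0$. There is a tree model on $T$, over some finite alphabet, with $J_{e,e'}\le\delta$ and all other rates at least $\log2-\delta$.*

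*(b) Let $0<\kappa\le1$, let $N\ge3$ be an integer, and let $k\ge34N^3/\kappa$. There is a tree model on the four-node chain with $k$ letters such that $K_P\le\kappa$ and $K_P^{(2)}\ge\log(N/3)$.*

*Proof (Sketch).* For (a), we give each of the two alternatives in Lemma 4(c) about half of the mass. For (b), we give the two leaves randomness of their own only on a rare event where both inner nodes are constant. Appendix C has the details. ∎

Apply (a) to the two ends of a long chain, and combine it with (8). For every $\ell\ge3$ we obtain
$$
\inf\{K_P:\ K_P^{(\ell)}\ge t\}\quad
\begin{cases}=0,& t<\log2,\\ >0,& t>\log2.\end{cases}
$$
By (b), the corresponding infimum for $\ell=2$ is zero for every $t$.

## V. The Square-Root Law

Below one bit, a lower bound on $K_P$ must involve the alphabet size. To obtain one, we bound a quantity that is larger than all the local exponents.

### A. The Best Exponent of a Consistent Estimator

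Define
$$
B_P:=\inf\{D(P'\|P):\ P'\text{ is a tree model with }T_{P'}\ne T_P\}.
$$
By Bahadur's argument [8], which here amounts to Stein's lemma, an estimator that is consistent at every tree model has exponent at most $B_P$ at $P$. Conversely, fix $0<r<B_P$. The estimator that returns $T_P$ when $D(\widehat P\|P)\le r$, and the Chow–Liu tree otherwise, is consistent and has exponent at least $r$ at $P$. Thus $B_P$ is the supremum of the exponents available at $P$, allowing estimators tuned to $P$. Unlike $K_P$, it is always determined by three adjacent nodes.

**Proposition 7 (Locality of the Best Exponent).** *With the outer minimum taken over ordered paths $a-b-c$ in $T_P$,*
$$
B_P=\min_{a-b-c}\ \min\{D(Q\|P_{abc}):\ I_Q(a;b|c)=0\}. \tag{13}
$$
*In particular, $K_P^{(2)}\le B_P$.*

The proof is in Appendix D.

### B. The Worst Case for a Given Alphabet

**Theorem 8 (Square-Root Law).** *Every tree model with $k$ letters satisfies*
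$$
K_P\le K_P^{(2)}\le B_P\le C\log\big(1+\sqrt{kK_P}\big).
$$

*Proof (Sketch).* Lemma 3 yields a conditionally independent law $R$ within Hellinger distance $2\sqrt{K_P}$ of $P_{abc}$. Its divergence from $P_{abc}$ may be large because of cells where $R$ greatly exceeds $P_{abc}$. We remove these cells by deleting rows and columns at random, which preserves conditional independence. Appendix E bounds the cost of the deletion. ∎

Let $\Lambda_\ell(k,\kappa)$ be the supremum of $K_P^{(\ell)}$ over all tree models with $k$ letters and $K_P\le\kappa$. We write $\asymp$ for equality up to absolute constant factors.

**Corollary 9 (Worst Case of the Local Exponents).** *For $k\ge7$ and $0<\kappa\le1$,*
$$
\Lambda_2(k,\kappa)\asymp\log\big(1+\sqrt{k\kappa}\big),\qquad
\Lambda_\ell(k,\kappa)\asymp\min\big\{1,\sqrt{k\kappa}\big\}\quad(\ell\ge3).
$$
*The constants do not depend on $\ell$. The supremum of $B_P$ over the same models has the same order as $\Lambda_2(k,\kappa)$.*

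*Proof.* The upper bounds follow from Theorem 8 and (9). Theorem 1, applied to a crossover of range $\ell+1$, gives $\Lambda_\ell\ge C^{-1}\min\{1,\sqrt{k\kappa}\}$ for all $\ell\ge2$. For $\ell=2$ and $k\kappa\ge34\cdot9^3$, use Theorem 6(b) with $N=\lfloor(k\kappa/34)^{1/3}\rfloor$. The lower bound for $B_P$ follows from $B_P\ge K_P^{(2)}$. ∎

To reach a small error probability $\delta$, the Chow–Liu algorithm needs asymptotically $K_P^{-1}\log(1/\delta)$ samples. On a fixed alphabet, the coefficient $K_P^{-1}$ can have the order of the square of the coefficient predicted by a bounded-range analysis, and it never has larger order.

## VI. Conclusion and Open Problems

The most likely error of the Chow–Liu algorithm can join any two non-adjacent nodes of a discrete tree. Short paths nevertheless constrain its rate, through a square-root law on a given alphabet and through an alphabet-free bound above one bit.

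Three questions remain open. Theorem 6(a) shows that (9) needs an additive term of at least $\log2$, but we do not know whether the logarithmic term is necessary. We do not know whether the quadratic dependence given by (8) just above the threshold is optimal. Finally, our matching lower bounds use seven letters, and the worst case for binary variables may depend on $\ell$.

## Appendix A: Proof of Theorem 1

We begin with three lemmas, which are also used in later appendices.

**Lemma 10.** *Fix $T$ and $(e,e')$. Formula (1) defines a finite continuous function of $P$ on the whole probability simplex. Every distribution that factorizes along $T$ is a limit of tree models on $T$.*

*Proof.* The constraint set is compact, does not depend on $P$, and contains all point masses. Finiteness follows, and lower semicontinuity follows from that of $D$. If $Q$ is optimal at $P$, then $Q\ll P$, so $D(Q\|\cdot)$ is continuous at $P$. This gives upper semicontinuity. For the last claim, root $T$ and perturb the root law and the transition kernels. ∎

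We may therefore use zero probabilities and unused letters in our constructions, provided that the required inequalities hold with some slack.

For a joint law $\mu$ of two variables, let $\varrho(\mu)$ be the largest $\mu$-probability of a rectangle $A\times B\subseteq\operatorname{supp}\mu$.

**Lemma 11.**

*(a) For $m\ge1$ and $0<\epsilon\le1/2$, some $\mu$ on $\{0,\dots,m\}^2$ has $I(\mu)\le2\epsilon^2/m$ and $\varrho(\mu)\le1-\epsilon/2$.*

*(b) For $m\ge2$ and $0<\delta\le1/4$, some $\mu$ on $\{1,\dots,m\}^2$ has $I(\mu)\le4\delta$ and $\varrho(\mu)\le4/(\delta m)$.*

*Proof.* Recall that $I(\mu)$ is at most the divergence of $\mu$ from any product law.

(a) Let $\pi(0)=1-\epsilon$ and $\pi(i)=\epsilon/m$ for $i\ge1$. Let $\mu$ be $\pi\otimes\pi$ conditioned to avoid the cells $(i,i)$, $i\ge1$. Then $I(\mu)\le-\log(1-\epsilon^2/m)\le2\epsilon^2/m$. A rectangle in the support has $A\cap B\subseteq\{0\}$, so $\pi(A)+\pi(B)\le2-\epsilon$. Its probability is at most $(1-\epsilon/2)^2/(1-\epsilon^2/m)\le1-\epsilon/2$.

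(b) Delete each cell independently with probability $\delta$. By Markov's inequality, at most $2\delta m^2$ cells are deleted with probability at least $1/2$. The probability that some rectangle with at least $2m/\delta$ cells survives is at most $4^me^{-2m}<1/2$. Choose an outcome with few deletions and no such rectangle, and let $\mu$ be uniform on the surviving cells. Then $I(\mu)\le-\log(1-2\delta)\le4\delta$ and $\varrho(\mu)\le(2m/\delta)/(m^2/2)$. ∎

We now describe the basic construction. Write $e=(a,b)$ and $e'=(u,v)$. Removing $e$ leaves subtrees $T_a\ni a,u$ and $T_b\ni b,v$. Draw a label $W\in\{1,2,3,4\}$ with probabilities $w_1,\dots,w_4$, and set $x_i=(W,y_i)$ at every node, as follows.

1. If $W=1$, then $(y_a,y_b)\sim\mu$.
2. If $W=2$, then $y_u$ and $y_v$ are independent fair bits.
3. If $W=3$, then $(y_i)_{i\in T_a}$ has a law $\nu_a$ that factorizes along $T_a$.
4. If $W=4$, then $(y_i)_{i\in T_b}$ has a law $\nu_b$ that factorizes along $T_b$.

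In each case all remaining $y_i$ are zero. Every node reveals $W$, so the resulting $P$ factorizes along $T$. For $Q\ll P$, let $q$ be the law of $W$, and let $Q^s$ be the law of $\mathbf y$ given $W=s$. Then for every node pair $f$,
$$
I(Q_f)=H(q)+\sum_sq_sI(Q^s_f),\qquad D(Q\|P)=D(q\|w)+\sum_sq_sD(Q^s\|P^s). \tag{14}
$$

**Lemma 12.**

*(a) If $w_1I(\mu)\le w_2\log2$, then $J_{e,e'}\le w_1I(\mu)$.*

*(b) Every crossover $(e,f')$ with $f'\ne e'$ has $J_{e,f'}\ge-\log\big(1-w_1(1-\varrho(\mu))\big)$.*

*(c) If $(f,f')$ is a crossover with $f$ in $T_b$, then every $Q\ll P$ satisfies*
$$
I(Q_f)-I(Q_{f'})\ge q_4\big(I(Q^4_f)-I(Q^4_{f'})\big)-q_2I(Q^2_{e'}). \tag{15}
$$
*The same holds for $f$ in $T_a$, with $3$ in place of $4$.*

*Proof.* Consider pairs with one node in each subtree. In the first sum of (14), label $1$ contributes only to $e$ and label $2$ only to $e'$. Labels $3$ and $4$ contribute nothing.

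(a) Replace $P^2$ by a law under which $y_u,y_v$ are fair bits with mutual information $w_1I(\mu)/w_2$. This equalizes $I(Q_e)$ and $I(Q_{e'})$ at divergence $w_1I(\mu)$.

(b) Here $I(Q_{f'})=H(q)$. A crossover therefore requires that $q_1=0$ or that $Q^1_e$ be a product law. In both cases $P(\operatorname{supp}Q)\le1-w_1+w_1\varrho(\mu)$. Apply (3).

(c) The pair $f'$ differs from $e$ and has a node in $T_b$, so labels $1$ and $3$ contribute nothing to it. Label $2$ contributes at most $q_2I(Q^2_{e'})$. ∎

*Proof of Theorem 1.* Take all $w_s=1/4$. Let $\nu_a$ and $\nu_b$ be binary Markov trees with uniform marginals and flip probability $1/4$ on each edge. Take $\mu$ from Lemma 11(a), with $m=k-6\ge k/7$ and $\epsilon=\min\{1/2,\sqrt{m\kappa}\}$. Each node uses at most $(m+1)+2+2+1=k$ letters.

Since $I(\mu)\le\min\{1/2,2\kappa\}$, Lemma 12 gives $J_{e,e'}\le\kappa/2$, and $J_{e,f'}\ge\epsilon/8$ for $f'\ne e'$.

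Now let $f\ne e$. At $Q=P$, the right side of (15) is at least $\frac14(H_2(3/8)-H_2(1/4))>0$, where $H_2$ is the binary entropy. That side depends only on $q$ and on the laws of three pairs of bits. By (14), Pinsker's inequality and uniform continuity, it remains positive whenever $D(Q\|P)$ is below an absolute constant. Hence $J_{f,f'}\ge C^{-1}$. Lemma 10 completes the proof. ∎

## Appendix B: Proof of Theorem 2

Prescribe the marginals $P(x_a=1)=\epsilon$, $P(x_b=1)=P(x_v=1)=1/2$, and $P(x_i=0)=\eta$ at all other nodes. Give each edge the unique $2\times2$ table with these marginals and odds ratio $e^\beta$. The resulting tree distribution has the required Ising form. We will fix a small $\eta$ and then let $\epsilon\to0$.

The law of the nodes other than $a$ does not depend on $\epsilon$, and all pairs are positively correlated. The correlation $\rho>0$ of $x_b$ and $x_v$ tends to zero with $\eta$, because their path contains a nearly constant variable. As $\epsilon\to0$,
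$$
\frac{P(x_a=1|x_b=y)}\epsilon\to p(y),\qquad p(0)=\frac2{1+e^\beta},\quad p(1)=\frac{2e^\beta}{1+e^\beta}.
$$
Put $j_0=\frac14\big(\sqrt{p(1)}-\sqrt{p(0)}\big)^2$.

*Step 1: The limiting problem.* Fix a node $c\notin\{a,b\}$. Let $\mathbb E$ denote expectation over $(y,z)\sim P_{bc}$. For a function $q(y,z)\ge0$, set $s(y)=\mathbb E[q|y]$ and $r(z)=\mathbb E[q|z]$, and define
$$
\mathsf D(q)=\mathbb E[q\log(q/p)-q+p],\qquad \mathsf G(q)=\mathbb E[s\log s-r\log r].
$$
Parametrize a law $Q$ of $(x_a,x_b,x_c)$ by $Q_{bc}$ and $Q(x_a=1|y,z)=\epsilon q_\epsilon(y,z)$. Suppose $Q_{bc}\to P_{bc}$ and $q_\epsilon\to q$. The expansion $H_2(t)=-t\log t+t+O(t^2)$ then gives
$$
\frac{D(Q\|P_{abc})-D(Q_{bc}\|P_{bc})}\epsilon\to\mathsf D(q),\qquad
\frac{I_Q(a;b)-I_Q(a;c)}\epsilon\to\mathsf G(q).
$$
In the second limit, the terms containing $\log\epsilon$ cancel exactly.

Conditioning on $x_a=0$ shows that $J_{ab,ac}=O(\epsilon)$. Any $Q$ with divergence $O(\epsilon)$ has $Q_{bc}\to P_{bc}$ and bounded $q_\epsilon$. Passing to subsequences for the lower bound, and taking $Q_{bc}=P_{bc}$ for the upper bound, we get
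$$
\inf_{\mathsf G(q)\le0}\mathsf D(q)\le\liminf_{\epsilon\to0}\frac{J_{ab,ac}}\epsilon\le\limsup_{\epsilon\to0}\frac{J_{ab,ac}}\epsilon\le\inf_{\mathsf G(q)<0}\mathsf D(q). \tag{16}
$$

*Step 2: For $c\ne v$ and small $\eta$, the left side of (16) is at least $j_0$.* Let $\mathsf G(q)\le0$, and put $\bar r(y)=\mathbb E[r|y]$. The log-sum inequality and $\mathbb E s=\mathbb E\bar r$ give
$$
\mathsf D(q)\ge\mathsf D(q)+\mathsf G(q)=\mathbb E\Big[q\log\frac{qs}{pr}-q+p\Big]
\ge\mathbb E\Big[2s\log\frac s{\sqrt{p\bar r}}-2s+p+\bar r\Big]\ge\mathbb E\big[(\sqrt p-\sqrt{\bar r})^2\big].
$$
If $r(1)\le r(0)$, then $\bar r(1)\le\bar r(0)$ by positive correlation. The two values of $\sqrt p-\sqrt{\bar r}$ then differ by at least $\sqrt{p(1)}-\sqrt{p(0)}$. Since $y$ is uniform, the last expectation is at least $j_0$.

If $r(1)>r(0)$, put $m=\mathbb Eq$ and $\sigma=s/m$. Then $r\le m/(1-\eta)$, so $\mathsf G(q)\le0$ implies $\mathbb E[\sigma\log\sigma]\le-\log(1-\eta)$. Since $\mathbb E\sigma=1$, it follows that $\sigma\to1$ as $\eta\to0$, uniformly in $q$. By Jensen's inequality and minimization over $m$,
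$$
\mathsf D(q)\ge\mathbb E[s\log(s/p)-s+p]\ge\mathbb Ep-\exp\big(-\mathbb E[\sigma\log(\sigma/p)]\big).
$$
The right side tends to $\mathbb Ep-\sqrt{p(0)p(1)}=2j_0$, so it exceeds $j_0$ for small $\eta$.

*Step 3: For $c=v$ and small $\eta$, the right side of (16) is less than $j_0$.* Let $r_0=\frac14(\sqrt{p(0)}+\sqrt{p(1)})^2$. For $t\in[0,1]$ define
$$
u_t(z)=r_0\big(1+t(2z-1)\big),\qquad \bar u_t(y)=\mathbb E[u_t|y]=r_0\big(1+t\rho(2y-1)\big),
$$
and let $q_t=u_t\sqrt{p/\bar u_t}$. For this choice $s=\sqrt{p\bar u_t}$, so $q_ts=pu_t$. The inequality $r\log r\ge r\log u_t+r-u_t$ gives
$$
\mathsf D(q_t)+\mathsf G(q_t)\le\mathbb E[p+u_t-2q_t]=\mathbb E\big[(\sqrt p-\sqrt{\bar u_t})^2\big].
$$
The right side equals $j_0$ at $t=0$. For small $\rho$, each $\bar u_t(y)$ moves from $r_0$ toward $p(y)$ without passing it. The right side is therefore less than $j_0$ for all $t>0$.

At $t=0$ we have $r=\mathbb E[s|z]$ with $s$ nonconstant, so $\mathsf G(q_0)>0$ by strict convexity. At $t=1$, with $m=\mathbb Eq_1$, we have $r(0)=0$, $r(1)=2m$ and $0<s<2m$. Hence $\mathsf G(q_1)<0$. Just to the right of the largest zero of $t\mapsto\mathsf G(q_t)$, we thus have $\mathsf G(q_t)<0$ and $\mathsf D(q_t)<j_0$.

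*Step 4: The other edges.* Let $(f,f')$ be a crossover with $f\ne(a,b)$. At $\epsilon=0$ we have $I(P_f)>I(P_{f'})$. This is because either $f'$ contains the constant variable $x_a$, or both pairs belong to the tree model on $T\setminus\{a\}$. By Lemma 10, $J_{f,f'}$ has a positive limit as $\epsilon\to0$, whereas $J_{ab,av}=O(\epsilon)$. Together with Steps 2 and 3, this proves the theorem. ∎

## Appendix C: Proof of Theorem 6

*Part (a).* Use the construction of Appendix A with $a$ the leaf. For a small $\omega>0$, take
$$
(w_1,w_2,w_3,w_4)=\Big(\frac{1-\omega}2,\ \omega,\ 0,\ \frac{1-\omega}2\Big).
$$
By Lemma 11(b), we can choose $\mu$ with $I(\mu)\le\omega$ and $\varrho(\mu)\le\omega$. Lemma 12 gives
$$
J_{e,e'}\le\omega/2,\qquad J_{e,f'}\ge-\log\big(1-(1-\omega)^2/2\big)\quad(f'\ne e').
$$

For $\nu_b$, give the edges of $T_b$ independent labels, uniform on $\{1,\dots,N\}$, and let $y_i$ list the labels of the edges at $i$. Consider a crossover $(f,f')$ with $f$ in $T_b$, and write $D_4=D(Q^4\|P^4)$. Non-adjacent nodes are independent under $P^4$, so $I(Q^4_{f'})\le D_4$. Both endpoints of $f$ reveal its label, whose entropy is at least $\log N-D_4$. Hence
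$$
I(Q^4_f)-I(Q^4_{f'})\ge\log N-2D_4 .
$$
In particular, the edge-label model by itself has all rates at least $\frac12\log N$.

Suppose that $I(Q_{f'})\ge I(Q_f)$ and $D(Q\|P)\le1$. By (14) and (15),
$$
q_4\log N\le2q_4D_4+\log2<3 .
$$
Thus $q_4\to0$ as $N\to\infty$. The divergence $D(Q\|P)$ is at least the binary divergence of $q_4$ from $w_4$, so
$$
\liminf_{N\to\infty}J_{f,f'}\ge-\log(1-w_4)=\log\frac2{1+\omega}.
$$
Choose $\omega$ small and then $N$ large, and apply Lemma 10.

*Part (b).* Let the chain be $u-a-b-v$, and put $w=\kappa/N$. Take $\mu$ from Lemma 11(b) with $\delta=w/8$ and $m=\lceil32N/w\rceil$. Then $I(\mu)\le w/2$ and $\varrho(\mu)\le1/N$. Set $x_i=(W,y_i)$, where now $W\in\{1,2\}$ and $P(W=2)=w$.

- If $W=1$, draw $y_u$ and $y_v$ uniformly from $\{1,\dots,N\}$ and draw $(\zeta_a,\zeta_b)\sim\mu$, these three draws being independent. Set $y_a=(y_u,\zeta_a)$ and $y_b=(\zeta_b,y_v)$.
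- If $W=2$, let $y_u,y_v$ be independent fair bits, and set $y_a=y_b=0$.

This is a Markov chain with at most $Nm+1\le34N^3/\kappa$ letters per node, and (14) applies. The argument of Lemma 12(a) gives $J_{ab,uv}\le w/2<\kappa$.

By symmetry, only two crossovers of range two need to be checked. Their gaps are
$$
I(Q_{ab})-I(Q_{av})=q_1I_{Q^1}(y_a;y_b|y_v),\qquad I(Q_{bv})-I(Q_{av})=q_1H_{Q^1}(y_v|y_a).
$$
If $q_1=0$, then $P(\operatorname{supp}Q)\le w$. Suppose $q_1>0$. If the first gap vanishes, then $(\zeta_a,\zeta_b)$ is supported on a rectangle for each value of $y_v$. If the second vanishes, then $y_v$ is a function of $y_a$. In either case $P^1(\operatorname{supp}Q^1)\le1/N$. By (3), both rates are at least $-\log(w+1/N)\ge\log(N/2)$. Apply Lemma 10. ∎

## Appendix D: Proof of Proposition 7

Let $Q$ satisfy $I_Q(a;b|c)=0$, and extend it to all nodes using $P(\cdot|x_a,x_b,x_c)$. The extension has divergence $D(Q\|P_{abc})$ from $P$. It factorizes along the tree obtained by replacing $(a,b)$ with $(a,c)$, so it is a limit of tree models on that tree. This proves "$\le$" in (13).

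Conversely, let $P'$ be a tree model with $T_{P'}\ne T_P$. Choose an edge $(a,b)$ of $T_P$ that is not in $T_{P'}$, and an interior node $v$ of the path from $a$ to $b$ in $T_{P'}$. Then $I_{P'}(a;b|v)=0$. Name the endpoints so that the path from $a$ to $v$ in $T_P$ begins $a-b-c$, where $c=v$ is allowed. Put
$$
\phi(y,t)=\exp\big(-D(P'_{a|v}(\cdot|t)\,\|\,P_{a|b}(\cdot|y))\big).
$$
The chain rule and Jensen's inequality give
$$
D(P'\|P)\ge D(P'_{bv}\|P_{bv})-\mathbb E_{P'}\log\phi(x_b,x_v)\ge-\log\mathbb E_P\,\phi(x_b,x_v).
$$
Under $P$, the variables $x_b$ and $x_v$ are independent given $x_c$. Hence there is a map $t(\cdot)$ with
$$
Z:=\mathbb E_P\,\phi(x_b,t(x_c))\ge\mathbb E_P\,\phi(x_b,x_v).
$$
The distribution
$$
Q(x,y,z)=Z^{-1}P_{bc}(y,z)\,\phi(y,t(z))\,P'_{a|v}(x|t(z))
$$
satisfies $I_Q(a;b|c)=0$ and $D(Q\|P_{abc})=-\log Z\le D(P'\|P)$. This proves (13).

Finally, $I_Q(a;b|c)=0$ implies $g(Q)\le0$, so $K_P^{(2)}\le B_P$. ∎

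## Appendix E: Proof of Theorem 8

Only the last inequality remains to be proved. Put $K=K_P$ and $\sigma=\sqrt{kK}$. Conditioning on the most likely value of $x_a$ in (13) gives $B_P\le\log k$. This suffices when $K\ge1/32$, so assume $K<1/32$.

*Step 1: A nearby conditionally independent law.* Apply Lemma 3 to a dominant crossover, and write $P$ for $P_{abc}$. Define
$$
R(x,y,z)=Q_0(z)\,Q_0(x|z)\,Q_0(y|z).
$$
We have $g(Q_0)=I_{Q_0}(a;b|c)-I_{Q_0}(a;c|b)$. Also $I_{Q_0}(a;c|b)\le D(Q_0\|P)$, since $P$ is Markov. Thus (4) gives
$$
D(Q_0\|R)=I_{Q_0}(a;b|c)\le K,\qquad D(Q_0\|P)\le K .
$$
By (3) and the triangle inequality, $\|\sqrt R-\sqrt P\|_2\le2\sqrt K$.

Let $\mathcal B=\{R>4P\}$ and $\omega=R(\mathcal B)$. On $\mathcal B$ we have $(\sqrt R-\sqrt P)^2\ge R/4$. Together with the Cauchy–Schwarz inequality, this yields
$$
\omega\le16K<\tfrac12,\qquad \sum(R-P)^+\le2\sqrt K. \tag{17}
$$

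*Step 2: Random deletion.* For each $z$, give every row $x$ and every column $y$ of positive conditional probability an independent exponential clock, of rate $R(x|z)$ and $R(y|z)$ respectively. Say that $x$ and $y$ *conflict* if $(x,y,z)\in\mathcal B$. Keep a row or column if its clock rings before all the clocks in conflict with it. Let $\mathcal S$ consist of the triples whose row and column are both kept. Then $\mathcal S$ is disjoint from $\mathcal B$, and each of its $z$-sections is a rectangle.

Define
$$
U(x,z)=\sqrt{\frac{R(\mathcal B|x,z)}{R(x|z)}},\qquad V(y,z)=\sqrt{\frac{R(\mathcal B|y,z)}{R(y|z)}} .
$$
Row $x$ is kept with probability $1/(1+U^2)$, and column $y$ with probability $1/(1+V^2)$. If $(x,y,z)\notin\mathcal B$, these two events depend on disjoint sets of clocks. Such a triple therefore lies in $\mathcal S$ with probability
$$
\frac1{(1+U^2)(1+V^2)}\ge\Big(1+\frac{U+V}2\Big)^{-4}.
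$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E_RU=\sum_{z,x}R(z)\sqrt{R(x|z)R(\mathcal B|x,z)}\le\sqrt{k\omega}\le4\sigma ,
$$
and the same bound holds for $V$. Apply Jensen's inequality under $R(\cdot|\mathcal B^c)$. It shows that some outcome of the clocks satisfies
$$
R(\mathcal S)\ge(1-\omega)\Big(1+\frac{4\sigma}{1-\omega}\Big)^{-4}\ge(1+8\sigma)^{-5}. \tag{18}
$$
The last step uses $\omega<1/2$ and $(1-\omega)^{-1}\le1+2\sqrt\omega\le1+8\sigma$.

*Step 3: The cost.* The law $Q=R(\cdot|\mathcal S)$ satisfies $I_Q(a;b|c)=0$. On $\mathcal S$ we have $P/R\ge1/4$, which implies $\log(R/P)\le\min\{\log4,\ 2(1-P/R)^+\}$. By (13), (17) and (18),
$$
B_P\le D(Q\|P)=\log\frac1{R(\mathcal S)}+\mathbb E_Q\log\frac RP
\le5\log(1+8\sigma)+\min\big\{\log4,\ 4\sigma(1+8\sigma)^5\big\}.
$$
The first term is at most $40\log(1+\sigma)$. The second is at most $C\min\{1,\sigma\}$, and hence at most $C\log(1+\sigma)$. ∎
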